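\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theo}{Theorem}[section]
\newtheorem{Lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\alg}{\mathbb{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Low}{\mathsf{Low}}
\newcommand{\inst}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\infer}{\textsc{Local-Infer}}
\newcommand{\fit}{\textsc{Local-Fit}}
\newcommand{\nfull}{n_{\mathrm{full}}}
\newcommand{\nseq}{n_{\mathrm{seq}}}
\newcommand{\nnon}{n_{\mathrm{non}}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\eps}{\varepsilon}

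\title{Nearly Tight Bounds on the Power of Full Interaction\\ in Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many users a locally private protocol can save by questioning the same user repeatedly. Such \emph{fully interactive} protocols are known to need exponentially fewer users, on some problems, than \emph{sequential} protocols, in which each user speaks once. We show that this is impossible when records have polynomial length. For privacy parameter $\eps\le1$ and i.i.d.\ records from a domain $X$, every fully interactive protocol with $n$ users can be simulated by a sequential one with $O(n^2\ln|X|)$ users. Hence the equivalence between local privacy and statistical queries extends to the sample complexity of fully interactive protocols. If the distribution is one of $M$ known candidates, then $O(n\ln M)$ users suffice. We prove that this overhead is optimal up to a factor of $\ln\ln M$.

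We also consider goodness-of-fit testing of one distribution against an arbitrary set of alternatives. We determine the sample complexity of every such problem up to a universal constant, and attain it by a noninteractive public-coin protocol. Both upper bounds come from viewing a private protocol as a bandit algorithm whose arms are queries, and applying the approach of Chen, Gupta, Li, Qiao and Wang to pure exploration.
\end{abstract}

\section{Introduction}

In the local model of differential privacy, each of $n$ users holds one record, and an analyst sees only randomized messages. The entire conversation must reveal little about any single record \citep{KLNRS11,DJW18}. Protocols are classified by the interaction they use. In a \emph{noninteractive} protocol, all questions are fixed in advance, possibly using public coins. In a \emph{sequential} protocol, a question may depend on earlier answers, but each user speaks once. In a \emph{fully interactive} protocol, the analyst may return to a user any number of times.

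Most lower bounds in the area cover only the first two classes, and the restriction matters. \citet{JMNR19} found a problem on which full interaction saves a polynomial factor over sequential interaction, and \citet{JMR20} found one on which it saves an exponential factor. In the latter problem, a record labels a whole layer of an enormous tree. This leaves open how much full interaction can save on problems of ordinary size. In particular, can it solve a problem on $m$-bit records with $\mathrm{poly}(m)$ users when no sequential protocol can? We study the question in the following general form.

\begin{defi}[\infer]
An instance consists of a finite domain $X$ with $|X|\ge2$, a class $\cD$ of distributions on $X$, and a set of acceptable answers for each member of $\cD$. The records are drawn independently from an unknown $Q\in\cD$. The goal is to output an answer acceptable for $Q$, by a locally private protocol with as few users as possible.
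\end{defi}

The definition covers, for example:
\begin{enumerate}
\item (\textsc{Learning}) Records are labeled examples, and the acceptable answers are the classifiers of small error.
\item (\textsc{Estimation}) The acceptable answers are the points close to some parameter of $Q$.
\item (\textsc{Testing}) The class $\cD$ is split in two, and the answer is the part containing $Q$.
\end{enumerate}

For testing, \citet{JMNR19} showed that interaction is useless when both parts are convex and compact. In goodness-of-fit testing, however, the alternatives are typically the distributions \emph{far from} a given one, and these do not form a convex set. Our second question is whether interaction ever helps in this setting.

\begin{defi}[\fit]
An instance is a pair $\inst=(P,\cQ)$, where $P$ is a distribution on a finite domain $X$, and $\cQ$ is a nonempty set of distributions on $X$ whose closure does not contain $P$. The goal is to decide whether the records are drawn from $P$ or from some member of $\cQ$.
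\end{defi}

To our knowledge, both questions were open. We answer both in the negative.

\subsection{Our Results}

Throughout, $\eps\in(0,1]$, all protocols are $\eps$-locally private as defined in Section~\ref{sec:prelim}, and hidden constants are universal. We count users and make no claim about running time.

\begin{defi}[$\delta$-correct protocols]
A protocol is $\delta$-correct for an instance if, under each distribution that the instance allows, its answer is acceptable with probability at least $1-\delta$. We write $\nfull(\delta)\le\nseq(\delta)\le\nnon(\delta)$ for the least number of users of a $\delta$-correct fully interactive, sequential, and noninteractive protocol, respectively.
\end{defi}

\subsubsection{Instance Lower Bound via Linear Program}

A \emph{query} is a function $q:X\to[-1,1]$, and $\ip{P}{q}=\sum_xP(x)q(x)$. Regard each $q\in\{\pm1\}^X$ as a bandit arm with mean $\ip{Q}{q}$. The program that \citet{CGLQW17} attach to their general sampling problem then reads
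\begin{equation}\label{eq:low}
\begin{split}
\textrm{minimize}~~&\sum_{q\in\{\pm1\}^X}\tau_q\\
\textrm{subject to}~~&\sum_{q}\tau_q\ip{Q-P}{q}^2\ge1\qquad\forall Q\in\cQ,\\
&\tau_q\ge0 .
\end{split}
\end{equation}
Let $\Low(\inst)$ be its optimal value. A fully interactive protocol has no natural count of pulls, since it can put any number of questions to one user. The program bounds it from below all the same.

\begin{theo}\label{theo:lb}
For every \fit{} instance $\inst$ and $\delta\in(0,0.1]$,
\[\nfull(\delta)\ge\frac{\Low(\inst)\ln\delta^{-1}}{10\,\eps^2}.\]
\end{theo}

\subsubsection{Positive Result I: A Sequential Simulation of Full Interaction}

Let $\alg_Q$ denote the distribution of the transcript of a protocol $\alg$ on i.i.d.\ records from $Q$.

\begin{theo}\label{theo:sim}
Let $\alg$ be a fully interactive protocol with $n$ users, and let $\beta,\delta\in(0,1/2]$. In each of the following cases there is a sequential protocol, with $N$ users sending one bit each, that outputs a distribution $\widehat\alg$ over transcripts such that
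\[\Pr\bigl[\TV(\widehat\alg,\alg_Q)\le\beta\bigr]\ge1-\delta\qquad\text{for every }Q\in\cD.\]
\begin{enumerate}
\item[(i)] $\cD$ is a given class of $M$ distributions, and $N=\lceil144\,n\,\beta^{-2}\ln(M/\delta)\rceil$.
\item[(ii)] $\cD$ is the class of all distributions on $X$, and $N=\lceil2704\,n^2\eps^2\beta^{-4}\ln(|X|/\delta)\rceil$.
\end{enumerate}
\end{theo}

Recall that a \emph{statistical query} $q$ of tolerance $\tau$ is answered by an arbitrary number within $\tau$ of $\ip{Q}{q}$.

\begin{cor}\label{cor:sim}
Consider a \infer{} instance with $n=\nfull(0.1)$ and $M=|\cD|\ge2$, possibly infinite.
\begin{enumerate}
\item[(i)] $\nseq(0.3)=O(\min\{n\ln M,\ n^2\ln|X|\})$.
\item[(ii)] If each distribution has a unique acceptable answer, then $\nseq(\delta)=O(n(\ln M+\ln\delta^{-1}))$ for all $\delta\le1/2$.
\item[(iii)] The instance can be solved with error at most $1/3$ by $N=O(n^2\ln|X|)$ statistical queries of tolerance $\Omega(1/N)$.
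\end{enumerate}
\end{cor}

\paragraph{Comparison with Previous Simulations.}
\citet{KLNRS11} proved that local privacy and statistical queries are polynomially equivalent, provided that the privacy parameters of each user's messages \emph{add up} to at most $\eps$. \citet{JMNR19} observed that this sum can be far larger than the true privacy loss. When the sum is at most $k\eps$, they gave a sequential simulation with $O(kn)$ users and privacy parameter $O(\eps)$. The parameter $k$ is not bounded in terms of $n$ and $|X|$.

Theorem~\ref{theo:sim} depends neither on $k$ nor on the number of rounds. It shows that an exponential separation such as that of \citet{JMR20} requires exponentially long records. It also shows that on $\{0,1\}^m$, every superpolynomial statistical query lower bound is a superpolynomial lower bound on the number of users of a fully interactive protocol.

\paragraph{The factor $\ln M$ is nearly necessary.}
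The next theorem shows that the overhead in Theorem~\ref{theo:sim}(i) can hardly be reduced.

\begin{theo}\label{theo:sep}
For every integer $d\ge100$ there is a testing instance of \infer{} with $\ln|\cD|=8d\ln d$ and $\ln|X|=O(d^8\ln d)$ such that
\[\nfull(0.1)=O(\eps^{-2}d^2\ln d)\qquad\text{and}\qquad\nseq(0.1)=\Omega(\eps^{-2}d^3\ln d).\]
\end{theo}

Thus, over testing problems with at most $M$ distributions, the largest value of $\nseq(0.1)/\nfull(0.1)$ is between $\Omega(\ln M/\ln\ln M)$ and $O(\ln M)$.

\begin{rem}
We do not close this $\ln\ln M$ gap, and we do not claim that the polynomial in Theorem~\ref{theo:sim}(ii) is optimal.
\end{rem}

\subsubsection{Positive Result II: An Optimal Noninteractive Protocol for \fit}

When one side of a testing problem is a single distribution, the overhead disappears and no interaction is needed.

\begin{theo}\label{theo:fit}
For every \fit{} instance $\inst$ and $\delta\in(0,0.1]$, each of $\nfull(\delta)$, $\nseq(\delta)$ and $\nnon(\delta)$ is
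\[\Theta\bigl(\eps^{-2}\,\Low(\inst)\ln\delta^{-1}\bigr).\]
\end{theo}

There is no further dependence on $|X|$ or on $\cQ$, which may be infinite. The program is easy to estimate for identity testing. Let
\[\cQ_\alpha=\{Q:\TV(P,Q)\ge\alpha\},\qquad\rho(\alpha)=\min_{Q\in\cQ_\alpha}\|Q-P\|_2 .\]

\begin{cor}\label{cor:id}
If $\alpha>0$ and $\cQ_{4\alpha}\neq\emptyset$, then
\[\tfrac12\,\rho(4\alpha)^{-2}\le\Low(P,\cQ_\alpha)\le\rho(\alpha)^{-2}.\]
In particular, for $\alpha\le1/12$ and $\delta\le0.1$, testing uniformity on $k\ge2$ points takes $\Theta(k\,\alpha^{-2}\eps^{-2}\ln\delta^{-1})$ users in all three models.
\end{cor}

\paragraph{Comparison with Previous Testers.}
For uniformity testing with constant $\delta$, the upper bound $O(k/(\alpha\eps)^2)$ is due to \citet{ACFT19}. Matching lower bounds for sequential protocols were proved by \citet{AJM20}, \citet{BB20} and \citet{ACLST22}, and Berrett and Butucea also gave bounds that depend on $P$. Those arguments concern particular sets of alternatives. Theorem~\ref{theo:fit} covers every set of alternatives, all $\delta\le0.1$, and full interaction.

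Public coins are needed, since without them noninteractive uniformity testing requires order $k^{3/2}$ users \citep{ACT20}. By Theorem~\ref{theo:sep}, the single null cannot be replaced by an arbitrary class either.

\begin{rem}
Theorem~\ref{theo:sim}, and Theorem~\ref{theo:fit} at $\delta=0.1$, extend with other constants to fully interactive protocols that are only approximately private. See Appendix~\ref{app:approx}.
\end{rem}

\subsection{Our Techniques}

We follow the plan of \citet{CGLQW17}, which builds on \citet{Chernoff59} and \citet{GK16}. In that plan, a change of distribution shows that the behavior of any correct algorithm on one instance is a feasible solution of a sampling program. A new algorithm then samples according to such a program, and pays the logarithm of the number of candidates for not knowing the instance. Chen et al.\ also show, on their hard instances, that this price can be largely avoided when one given mean profile has only to be verified. Our three main proofs carry these three steps over to local privacy.

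\subsubsection{Overview of the Lower Bound}
Once a transcript is fixed, its probability is a product with one factor per user, and privacy makes each factor nearly constant on $X$. After centering and scaling, the factor is a query, which summarizes everything the user was asked. We count this as one pull of an arm. Running the protocol on records from $P$ and choosing a random user gives a distribution $\lambda_P$ over queries, which we call the \emph{design} of the protocol at $P$. If queries from $\lambda_P$ have almost the same means under $P$ and $Q$, then the transcripts under $P$ and $Q$ are close.

\subsubsection{Overview of the Simulation}
We keep a guess $P_t$ of the unknown distribution. We run the fully interactive protocol on synthetic records from $P_t$, which costs no privacy, to draw a query from $\lambda_{P_t}$. One real user answers the query, and an online learner updates the guess. The learner's regret bound says that a typical guess predicts the queries of its own design well. For such a guess, the synthetic transcript is a good substitute for a real one.

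\subsubsection{Overview of the \fit{} Protocol}
A solution of \eqref{eq:low} gives a random query whose squared signal is large on average, but the average may come from rare queries. Chen et al.\ handle the same difficulty by sampling random arms at geometrically spaced precisions, at a polylogarithmic cost. We keep the geometric precisions and remove the cost, using the fact that queries can be added together.

A Gaussian combination of the queries has a large signal with constant probability, but it has to be clipped. If clipping destroys the signal, then the part that was clipped off, suitably scaled, is a much better design. We repeat the construction on that part. The signal grows geometrically from level to level, so all levels together cost only a constant times the first.

\subsection{Other Related Work}
The product form of transcripts is standard in communication complexity. It was applied to statistical lower bounds by \citet{BGMNW16}, following \citet{Jayram09}. For fully interactive local privacy, it underlies the lower bounds of \citet{DR19} and \citet{BCO20} for estimation, and of \citet{JMNR19} for simple testing. Here we also use it to construct protocols.

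\citet{Feldman17} characterized statistical query complexity up to polynomial factors, using a reference distribution updated by multiplicative weights. Alternating between online estimation and a design chosen for the current estimate is the method of \citet{FKQR21}. \citet{CR25} applied it to sequential local privacy, with upper and lower bounds that differ by the logarithm of the class size. Our simulation is of this type, and its new ingredient is the design extracted from a fully interactive protocol. The analysis of the Bayesian predictor is classical (see, e.g., \citealp{YB99}).

Quadratic quantities related to the dual of \eqref{eq:low} appear in the lower bounds of \citet{DJW18} and \citet{ENU20}. Clipping a random projection and controlling the remainder is the idea of a well-known proof of Grothendieck's inequality (see \citealp{AN06}). The instance in Theorem~\ref{theo:sep} modifies the pointer jumping problem of \citet{JMNR19}. We redraw all pointers off the true path for each user, which keeps $|\cD|$ small.

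\section{Preliminaries}\label{sec:prelim}

\paragraph{Protocols.}
User $i$ holds a record $x_i\in X$ and private coins. A public seed is drawn independently of these. In each round, the seed and the earlier messages determine who speaks, or that the protocol stops. A message may depend on the seed, the earlier messages, and the speaker's record and coins. For each seed there are finitely many possible message sequences, with no bound on their number or length. The \emph{transcript} consists of the seed and the messages, and the output is a function of it.

A protocol is \emph{$\eps$-locally private} if, for every seed, changing one record changes the probability of each message sequence by a factor of at most $e^\eps$. It is \emph{sequential} if each user speaks at most once. It is \emph{noninteractive} if, in addition, no message depends on earlier messages.

\begin{Lemma}[Product Form]\label{lem:prod}
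For each transcript $z$ there are functions $w_{i,z}:X\to[0,1]$ such that, given its seed and the records $x_1,\dots,x_n$, the probability of $z$ is $\prod_iw_{i,z}(x_i)$. Suppose the protocol is $\eps$-locally private and this product is positive for some records. Then $0<w_{i,z}(x)\le e^\eps w_{i,z}(x')$ for all $i,x,x'$.
\end{Lemma}
\begin{proof}
Let $w_{i,z}(x)$ be the probability, over the coins of user $i$, that on record $x$ she sends each of her messages in $z$ when shown the part of $z$ preceding it. The product formula holds because the coins of different users are independent. For the second claim, start from records with a positive product and vary the $i$-th one.
\end{proof}

\paragraph{Randomized response.}
Let $\kappa=\tanh(\eps/2)$, so that $\eps/3\le\kappa<1$. To \emph{ask} a user with record $x$ a query $q$ means that she sends a fresh random bit $b\in\{\pm1\}$ with mean $\kappa q(x)$. Since $(1+\kappa)/(1-\kappa)=e^\eps$, a protocol that asks each user one query is $\eps$-locally private. If $x\sim Q$, then $b/\kappa$ has mean $\ip{Q}{q}$ and variance at most $\kappa^{-2}$.

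\paragraph{Divergences.}
We use Pinsker's inequality $\TV^2\le\KL/2$, the bound $\KL\le\chi^2$, and Le Cam's inequality
\begin{equation}\label{eq:lecam}
\sum_y\sqrt{p(y)p'(y)}\le1-\TV(p,p')^2/2 .
\end{equation}

\paragraph{Exponential weights.}
The following is a rescaling of \citet[Theorem~2.2]{CBL06}.

\begin{Lemma}\label{lem:hedge}
Let $\ell_1,\dots,\ell_N:X\to[-G,G]$ be arbitrary. Let $P_t(x)\propto\exp(-\nu\sum_{s<t}\ell_s(x))$, where $\nu=G^{-1}\sqrt{2\ln|X|/N}$. Then $\sum_t\ip{P_t-Q}{\ell_t}\le G\sqrt{2N\ln|X|}$ for every distribution $Q$ on $X$.
\end{Lemma}

\section{Instance Lower Bound}\label{sec:lb}

\subsection{The Design of a Protocol}

The next lemma replaces the change of distribution lemma for bandits. It is essential that $\lambda_P$ does not depend on $Q$.

\begin{Lemma}[Change of Distribution]\label{lem:cod}
Let $\alg$ be a fully interactive protocol with $n$ users. For every distribution $P$ on $X$ there is a distribution $\lambda_P$ on $\{\pm1\}^X$ such that, for every distribution $Q$ on $X$,
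\[\KL(\alg_P\,\|\,\alg_Q)\le4n\eps^2\,\Ex_{q\sim\lambda_P}\ip{Q-P}{q}^2 .\]
\end{Lemma}

\begin{proof}
For each possible transcript $z$ and each user $i$, define
\[q_{i,z}(x)=\frac1{2\eps}\left(\frac{w_{i,z}(x)}{\ip{P}{w_{i,z}}}-1\right).\]
By Lemma~\ref{lem:prod}, the ratio lies in $[e^{-\eps},e^\eps]$. Since $e^\eps-1\le2\eps$, the function $q_{i,z}$ is a query. Also $\ip{P}{q_{i,z}}=0$.

Fix $Q$ and put $u_i(z)=2\eps\ip{Q-P}{q_{i,z}}$. Then $1+u_i(z)=\ip{Q}{w_{i,z}}/\ip{P}{w_{i,z}}\ge e^{-1}$. As the records are independent,
\[\frac{d\alg_Q}{d\alg_P}(z)=\prod_{i=1}^n\bigl(1+u_i(z)\bigr).\]
Each single factor is also a likelihood ratio. It corresponds to the run in which user $i$ draws from $Q$ and all other users draw from $P$. Therefore $\Ex_{z\sim\alg_P}u_i(z)=0$.

We have $-\ln(1+u)\le-u+u^2$ for $u\ge e^{-1}-1$. Indeed, $\ln(1+u)-u+u^2$ is positive at $e^{-1}-1$, vanishes at $0$, and has derivative $u(1+2u)/(1+u)$. Hence
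\[\KL(\alg_P\|\alg_Q)=-\sum_i\Ex\ln(1+u_i)\le\sum_i\Ex\,u_i^2=4\eps^2\sum_i\Ex_{z\sim\alg_P}\ip{Q-P}{q_{i,z}}^2 .\]
To draw $q\sim\lambda_P$, choose $z\sim\alg_P$ and a uniform $i\in[n]$, and round each value $q_{i,z}(x)$ to $\pm1$ without bias. By Jensen's inequality, rounding can only increase the expected square.
\end{proof}

\subsection{Instance Lower Bound for \fit}

For a uniform $q\in\{\pm1\}^X$ we have $\Ex\ip{Q-P}{q}^2=\|Q-P\|_2^2$. So Program~\eqref{eq:low} is feasible, and its optimum is attained by compactness. Since $|\ip{Q-P}{q}|\le2$, we have $\Low(\inst)\ge1/4$.

\begin{proof}[Proof of Theorem~\ref{theo:lb}]
Let $\alg$ be $\delta$-correct with $n$ users, and let $Q\in\cQ$. The answer ``$P$'' has probability at least $1-\delta$ under $\alg_P$ and at most $\delta$ under $\alg_Q$. By data processing,
\[\KL(\alg_P\|\alg_Q)\ge(1-2\delta)\ln\frac{1-\delta}{\delta}\ge0.4\ln\delta^{-1}.\]
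By Lemma~\ref{lem:cod}, the vector $\tau=(10n\eps^2/\ln\delta^{-1})\,\lambda_P$ is feasible for \eqref{eq:low}. Its total mass is therefore at least $\Low(\inst)$.
\end{proof}

\section{Sequential Simulation of Fully Interactive Protocols}\label{sec:sim}

\subsection{Algorithm}

Algorithm~\ref{alg:sim} uses a \emph{predictor}, which forms a distribution $P_t$ from the earlier queries $q_s$ and answers $b_s$.
\begin{itemize}
\item In case (i), the predictor is the posterior mean under a uniform prior:
\[P_t=\sum_{D\in\cD}\pi_t(D)\,D,\qquad\pi_t(D)\propto\prod_{s<t}\bigl(1+\kappa b_s\ip{D}{q_s}\bigr).\]
\item In case (ii), it is the rule of Lemma~\ref{lem:hedge}, with $G=2/\kappa$ and
\[\ell_s(x)=\bigl(\ip{P_s}{q_s}-b_s/\kappa\bigr)\,q_s(x).\]
\end{itemize}
The guess $P_t$ need not belong to $\cD$. This is harmless, because Lemma~\ref{lem:cod} uses only the privacy of $\alg$, which holds for all records.

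\begin{algorithm}[H]
\caption{$\mathsf{SeqSimulate}(\alg,N)$}\label{alg:sim}
\KwIn{A fully interactive protocol $\alg$ and a number of users $N$.}
\KwOut{A distribution over the transcripts of $\alg$.}
\For{$t=1$ \KwTo $N$}{
 Obtain $P_t$ from the predictor\;
 Draw $q_t\sim\lambda_{P_t}$ using the public seed\;
 Ask user $t$ the query $q_t$, and let $b_t$ be her answer\;
}
\Return{$\widehat\alg=\frac1N\sum_{t=1}^N\alg_{P_t}$}\;
\end{algorithm}

Each user is asked one query, so the protocol is sequential and $\eps$-locally private.

\subsection{Correctness}

Fix the true distribution $Q\in\cD$, and define the error of the $t$-th guess on its own design:
\[e_t=\Ex_{q\sim\lambda_{P_t}}\ip{Q-P_t}{q}^2 .\]
It is determined by the pairs $(q_s,b_s)$ with $s<t$, which we call the past.

\begin{Lemma}\label{lem:tv}
In every run, $\TV(\widehat\alg,\alg_Q)^2\le\frac{2n\eps^2}{N}\sum_te_t$.
\end{Lemma}
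\begin{proof}
Lemma~\ref{lem:cod} and Pinsker's inequality give $\TV(\alg_{P_t},\alg_Q)^2\le2n\eps^2e_t$. The function $\TV(\cdot,\alg_Q)^2$ is convex, so we may average over $t$.
\end{proof}

\begin{Lemma}\label{lem:bayes}
In case (i), $\sum_te_t\le72\,\eps^{-2}\ln(M/\delta)$ with probability at least $1-\delta$.
\end{Lemma}
\begin{proof}
The normalizing constants of $\pi_t$ telescope, so
\[\prod_t\bigl(1+\kappa b_t\ip{P_t}{q_t}\bigr)=\frac1M\sum_{D\in\cD}\prod_t\bigl(1+\kappa b_t\ip{D}{q_t}\bigr)\ge\frac1M\prod_t\bigl(1+\kappa b_t\ip{Q}{q_t}\bigr).\]
Thus $\prod_tV_t\ge M^{-1/2}$, where
\[V_t=\left(\frac{1+\kappa b_t\ip{P_t}{q_t}}{1+\kappa b_t\ip{Q}{q_t}}\right)^{1/2}.\]
Given the past and $q_t$, the mean of $V_t$ is the left side of \eqref{eq:lecam} for the laws of an answer under $P_t$ and under $Q$. These laws are at total variation distance $\kappa|\ip{Q-P_t}{q_t}|/2$. Averaging over $q_t$ gives
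\[\Ex[V_t\mid\text{past}]\le1-\kappa^2e_t/8\le\exp(-\kappa^2e_t/8).\]
Hence $\prod_t\bigl(V_t\exp(\kappa^2e_t/8)\bigr)$ has mean at most $1$. By Markov's inequality, it is at most $1/\delta$ with probability at least $1-\delta$. On that event, $\kappa^2\sum_te_t/8\le\ln(M/\delta)$. Finally, $\kappa\ge\eps/3$.
\end{proof}

\begin{Lemma}\label{lem:mw}
In case (ii), $\sum_te_t\le26\,\eps^{-1}\sqrt{N\ln(|X|/\delta)}$ with probability at least $1-\delta$.
\end{Lemma}
\begin{proof}
Let $\xi_t=\ip{P_t-Q}{\ell_t}$. We have $|\ell_t|\le1+1/\kappa\le G$, so $|\xi_t|\le2G$. Given the past and $q_t$, the mean of $b_t/\kappa$ is $\ip{Q}{q_t}$, and so the mean of $\xi_t$ is $\ip{P_t-Q}{q_t}^2$. Hence $\Ex[\xi_t\mid\text{past}]=e_t$. By the Azuma--Hoeffding inequality and Lemma~\ref{lem:hedge}, with probability at least $1-\delta$,
\[\sum_te_t\le\sum_t\xi_t+2G\sqrt{2N\ln\delta^{-1}}\le3G\sqrt{2N\ln(|X|/\delta)} .\]
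The claim follows from $G\le6/\eps$.
\end{proof}

\subsection{Sample Complexity}

\begin{proof}[Proof of Theorem~\ref{theo:sim}]
By Lemmas~\ref{lem:bayes} and~\ref{lem:mw}, with probability at least $1-\delta$,
\begin{equation}\label{eq:final}
\frac{2n\eps^2}{N}\sum_te_t\le
\begin{cases}144\,n\ln(M/\delta)/N&\text{in case (i),}\\[2pt]
52\,n\eps\sqrt{\ln(|X|/\delta)/N}&\text{in case (ii).}\end{cases}
\end{equation}
For the stated values of $N$, the right side is at most $\beta^2$. Lemma~\ref{lem:tv} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sim}]
Simulate a $0.1$-correct protocol $\alg$ with $\beta=0.1$. For (i), take $\delta=0.1$, draw a transcript from $\widehat\alg$, and return its output. The error is at most $0.1+\beta+\delta$. For (ii), whenever $\TV(\widehat\alg,\alg_Q)\le0.1$, the acceptable answer has probability at least $0.8$ under $\widehat\alg$. So we return the most likely answer.

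For (iii), start from the protocol of part (i) that uses Theorem~\ref{theo:sim}(ii). Replace user $t$ by the statistical query $q_t$ with tolerance $1/(30N)$. Project its answer to a number $v\in[-1,1]$, and draw $b_t$ with mean $\kappa v$. Each step can be coupled with the real one except with probability at most $1/(30N)$. The total error is at most $0.3+1/30=1/3$.
\end{proof}

\section{Optimal Noninteractive Protocol for Goodness of Fit}\label{sec:fit}

Fix $\inst=(P,\cQ)$. Write $\Low=\Low(\inst)$, and let $\tau$ be an optimal solution of \eqref{eq:low}.

\subsection{Algorithm}

For $g\in\mathbb{R}^X$, let $\clip(g)$ be obtained by projecting each coordinate to $[-3,3]$. Define positive semidefinite matrices $K_0,K_1,\dots$, indexed by $X$, as follows:
\[K_0=\frac1{\Low}\sum_q\tau_q\,qq^\top,\qquad g_j\sim\mathcal{N}(0,K_j),\qquad h_j=g_j-\clip(g_j),\qquad K_{j+1}=1000\,\Ex[h_jh_j^\top].\]
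A \emph{level-$j$ query} is an independent copy of $\clip(g_j)/3$. Let $J=\lfloor\log_4(4\,\Low)\rfloor\ge0$, and for $0\le j\le J$ set
\[\gamma_j=\frac{2^j}{12\sqrt{\Low}},\qquad m_j=\left\lceil\frac{40}{\kappa^2\gamma_j^2}\right\rceil,\qquad r_j=\left\lceil14\ln\frac{2^{j+1}}{\delta}\right\rceil .\]

\begin{algorithm}[H]
\caption{$\mathsf{ClipTest}(\inst,\delta)$}\label{alg:fit}
\KwIn{A \fit{} instance $\inst=(P,\cQ)$ and an error bound $\delta$.}
\KwOut{``$P$'' or ``$\cQ$''.}
For each $j=0,\dots,J$, draw $r_j$ level-$j$ queries using the public seed\;
\ForEach{\upshape drawn query $q$, of level $j$}{
 Ask $m_j$ new users the query $q$, and let $\bar b$ be their average answer\;
 Flag $q$ if $|\bar b/\kappa-\ip{P}{q}|\ge\gamma_j/2$\;
}
\lIf{\upshape for some $j$, at least $0.3\,r_j$ level-$j$ queries are flagged}{\Return{\upshape ``$\cQ$''}}
\Return{\upshape ``$P$''}\;
\end{algorithm}

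The queries depend only on the seed, and each user is asked one of them. So the protocol is noninteractive and $\eps$-locally private.

\subsection{Correctness}

We first check that the factor $1000$ does not make the matrices grow.

\begin{Lemma}\label{lem:diag}
For every $j$, all entries of $K_j$ have absolute value at most $1$.
\end{Lemma}
\begin{proof}
As $K_j$ is positive semidefinite, it suffices to bound its diagonal. The diagonal entries of $K_0$ equal $1$. Suppose that $g_j(x)$ has variance at most $1$, and let $\varphi$ be the standard normal density. Then
\[\Ex\,h_j(x)^2\le2\int_0^\infty s^2\varphi(3+s)\,ds\le2\varphi(3)\int_0^\infty s^2e^{-3s}\,ds=\frac{4\varphi(3)}{27}<\frac1{1000}.\qedhere\]
\end{proof}

The next lemma turns the second moment guarantee of \eqref{eq:low} into a signal that is present with constant probability.

\begin{Lemma}\label{lem:level}
For every $Q\in\cQ$ there is $j\le J$ such that a level-$j$ query $q$ satisfies
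\[\Pr\bigl[\,|\ip{Q-P}{q}|\ge\gamma_j\bigr]\ge0.55 .\]
\end{Lemma}
\begin{proof}
Let $\Delta=Q-P$ and $v_j=\Delta^\top K_j\Delta$. Feasibility of $\tau$ gives $v_0\ge1/\Low$. Lemma~\ref{lem:diag} gives $v_j\le\|\Delta\|_1^2\le4$ for all $j$. So there is a least $j$ with $v_{j+1}\le4v_j$. For this index, $4^j/\Low\le v_j\le4$, and hence $j\le J$.

The variable $\ip{\Delta}{g_j}$ is a centered Gaussian with variance $v_j$. Its absolute value is at least $\sqrt{v_j}/2$ with probability more than $0.617$. On the other hand,
\[\Ex\ip{\Delta}{h_j}^2=v_{j+1}/1000\le0.004\,v_j ,\]
so $|\ip{\Delta}{h_j}|\ge\sqrt{v_j}/4$ with probability at most $0.064$. Therefore, with probability at least $0.55$,
\[|\ip{\Delta}{\clip(g_j)/3}|\ge\frac13\left(\frac{\sqrt{v_j}}2-\frac{\sqrt{v_j}}4\right)=\frac{\sqrt{v_j}}{12}\ge\gamma_j .\qedhere\]
\end{proof}

\begin{Lemma}\label{lem:fitcorrect}
$\mathsf{ClipTest}$ is $\delta$-correct.
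\end{Lemma}
\begin{proof}
Given a level-$j$ query, Chebyshev's inequality shows that $\bar b/\kappa$ is at distance less than $\gamma_j/2$ from its mean, except with probability at most $4/(m_j\kappa^2\gamma_j^2)\le0.1$. The flags of different queries are independent.

Under $P$, each query is flagged with probability at most $0.1$. By Hoeffding's inequality, level $j$ causes a wrong answer with probability at most $\exp(-2(0.2)^2r_j)\le\delta/2^{j+1}$. These bounds sum to at most $\delta$.

Under $Q\in\cQ$, take the level $j$ of Lemma~\ref{lem:level}. Each of its queries is flagged with probability at least $0.55\cdot0.9=0.495$. Fewer than $0.3\,r_j$ of them are flagged with probability at most $\exp(-2(0.195)^2r_j)\le\delta$.
\end{proof}

\subsection{Sample Complexity}

\begin{proof}[Proof of Theorem~\ref{theo:fit}]
For $j\le J$ we have $\gamma_j\le1/6$, so $m_j\le41/(\kappa\gamma_j)^2=O(4^{-j}\eps^{-2}\Low)$. The number of users is
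\[\sum_{j=0}^Jr_jm_j=O\Bigl(\eps^{-2}\,\Low\sum_{j\ge0}4^{-j}\bigl(j+1+\ln\delta^{-1}\bigr)\Bigr)=O\bigl(\eps^{-2}\,\Low\ln\delta^{-1}\bigr).\]
With Lemma~\ref{lem:fitcorrect}, this bounds $\nnon(\delta)$. Theorem~\ref{theo:lb} gives the matching lower bound on $\nfull(\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:id}]
For the upper bound, spread mass $\rho(\alpha)^{-2}$ uniformly over $\{\pm1\}^X$.

For the lower bound, let $Q$ attain $\rho=\rho(4\alpha)$, and put $a=(P-Q)_+$. Then $a\le P$, $\sum_xa_x\ge4\alpha$ and $\|a\|_2\le\rho$. Number the domain so that $a_1\ge a_2\ge\cdots$.

Suppose first that $a_1>2\alpha$. Take $Q'$ on the segment from $P$ to $Q$ with $\TV(P,Q')=\alpha$. Every query satisfies $|\ip{Q'-P}{q}|\le2\alpha<\rho$, so $\Low\ge\rho^{-2}$.

Otherwise $\sum_ja_{2j}\ge(4\alpha-a_1)/2\ge\alpha$. For signs $s_j$, obtain $Q_s$ from $P$ by adding $s_ja_{2j}$ at point $2j-1$ and subtracting it at point $2j$. Each $Q_s$ is a distribution in $\cQ_\alpha$. For uniform signs and any query $q$,
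\[\Ex_s\ip{Q_s-P}{q}^2\le4\sum_ja_{2j}^2\le2\rho^2 .\]
Averaging the constraints of \eqref{eq:low} over $s$ gives $\Low\ge1/(2\rho^2)$.

Finally, let $P$ be uniform on $k$ points and let $\alpha'\le1/3$. The Cauchy--Schwarz inequality gives $\rho(\alpha')\ge2\alpha'/\sqrt k$. Moving mass $\alpha'/\lfloor k/2\rfloor\le1/k$ within each of $\lfloor k/2\rfloor$ disjoint pairs gives $\rho(\alpha')=O(\alpha'/\sqrt k)$. So $\Low=\Theta(k/\alpha^2)$ for $\alpha\le1/12$, and Theorem~\ref{theo:fit} applies.
\end{proof}

\appendix

\section*{Organization of the Appendix}
Appendix~\ref{app:sep} proves the separation in Theorem~\ref{theo:sep}. Appendix~\ref{app:approx} treats approximate privacy.

\section{Worst-Case Lower Bound for Sequential Protocols}\label{app:sep}

\subsection{The Instance}

Let $B=d^8$. A record is a pair $(i,f)$, consisting of a level $i\in[d]$ and a table $f:[B]\to[B]$. For $\sigma=(\sigma_1,\dots,\sigma_d)\in[B]^d$, put $\sigma_0=1$. Under $Q_\sigma$, the level $i$ is uniform, and $f$ is uniform subject to
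\begin{equation}\label{eq:plant}
f(\sigma_{i-1})=\sigma_i .
\end{equation}
The class is $\cD=\{Q_\sigma\}$, and the answer is the parity of $\sigma_d$. Thus $\ln|\cD|=8d\ln d$ and $\ln|X|=\ln d+B\ln B$.

\begin{Lemma}\label{lem:fullub}
For this instance, $\nfull(0.1)\le\lceil8d^2\kappa^{-2}\ln(20dB)\rceil$.
\end{Lemma}
\begin{proof}
Let $n$ be the stated number, and set $v_0=1$. In stage $j=1,\dots,d$, ask every user all of the $B$ queries
\[q_{j,s}(i,f)=\mathbf 1\{i=j\text{ and }f(v_{j-1})=s\},\qquad s\in[B].\]
Let $v_j$ be a value of $s$ with the largest average answer. At the end, return the parity of $v_d$.

A transcript determines all $dB$ queries. On any record, exactly one of them equals $1$ and the rest equal $0$. So each user's factor in Lemma~\ref{lem:prod} is $2^{-dB}(1\pm\kappa)$, and the protocol is $\eps$-locally private.

Now consider the ideal run that uses $\sigma_{j-1}$ in place of $v_{j-1}$ in every stage. There, the answers to $q_{j,s}$ are i.i.d., with mean $\kappa/d$ if $s=\sigma_j$ and mean $0$ otherwise. By Hoeffding's inequality, all $dB$ averages are at distance less than $\kappa/(2d)$ from their means, except with probability at most $2dB\exp(-n\kappa^2/(8d^2))\le0.1$. On that event, the real run with the same records and coins agrees with the ideal one, and $v_d=\sigma_d$.
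\end{proof}

\subsection{The Sequential Lower Bound}

In a sequential protocol, number the users in the order in which they speak. User $t$ sends her record through a channel $R_t$ determined by the transcript $z_{<t}$ so far, including the seed. By Lemma~\ref{lem:prod}, $R_t(y|x)\le e^\eps R_t(y|x')$ for all $y,x,x'$. We need a one-message bound whose design does not depend on either distribution.

\begin{Lemma}\label{lem:chan}
For such a channel $R$ there is a distribution $\mu_R$ over queries such that, for all $P$ and $Q$, the output laws satisfy
\[\chi^2(RP\,\|\,RQ)\le11\,\eps^2\,\Ex_{q\sim\mu_R}\ip{P-Q}{q}^2 .\]
\end{Lemma}
\begin{proof}
Fix $x_0\in X$ and let $r(y)=R(y|x_0)$. For each possible output $y$, write $R(y|x)=r(y)(1+2\eps q_y(x))$, where $q_y$ is a query. Since $RQ(y)\ge r(y)/e$,
\[\sum_y\frac{(RP(y)-RQ(y))^2}{RQ(y)}\le4e\,\eps^2\sum_yr(y)\ip{P-Q}{q_y}^2 .\]
Take $\mu_R$ to be the law of $q_y$ for $y\sim r$.
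\end{proof}

Let $L=\lfloor d^2\ln B/(88\eps^2)\rfloor$. Consider a sequential protocol with at most $(d-1)L$ users, and add users with constant messages to make the number exact. Split them into phases $1,\dots,d-1$ of $L$ consecutive users. Let $Q^j_\sigma$ be defined like $Q_\sigma$, except that \eqref{eq:plant} is imposed only when $i\le j$.

Draw $\sigma$ uniformly. We compare two joint laws of $\sigma$ and the transcript. Under the true law $\mathbb T$, all users draw from $Q_\sigma$. Under the hybrid law $\mathbb H$, the users of phase $j$ draw from $Q_\sigma^j$. We first show that one phase is too short to guess the pointer that it introduces.

\begin{Lemma}\label{lem:guess}
If user $t$ is in phase $j$, then $\Ex_{\mathbb H}\bigl[\max_s\mathbb H(\sigma_j=s\mid z_{<t})\bigr]\le B^{-1/4}$.
\end{Lemma}
\begin{proof}
Revealing $\sigma_1,\dots,\sigma_{j-1}$ can only increase the left side, so fix them. Let $H_s$ be the law of $z_{<t}$ given $\sigma_j=s$. Let $H_0$ be its law when the users of phase $j$ draw from $Q_\sigma^{j-1}$ instead. The law $H_0$ does not depend on $s$.

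The likelihood ratio $\Lambda_s=dH_s/dH_0$ has one factor for each user of phase $j$ before $t$. We have $\|Q^j_\sigma-Q_\sigma^{j-1}\|_1\le2/d$. By Lemma~\ref{lem:chan}, each factor therefore has conditional second moment at most $1+44\eps^2/d^2$ under $H_0$. Hence $\Ex_{H_0}\Lambda_s^2\le\exp(44\eps^2L/d^2)\le\sqrt B$. The expected largest posterior probability equals
\[\frac1B\,\Ex_{H_0}\max_s\Lambda_s\le\frac1B\Bigl(\sum_s\Ex_{H_0}\Lambda_s^2\Bigr)^{1/2}\le B^{-1/4}.\qedhere\]
\end{proof}

\begin{Lemma}\label{lem:hybrid}
$\KL(\mathbb H\,\|\,\mathbb T)\le2\ln d/d$.
\end{Lemma}
\begin{proof}
Fix a user $t$ in phase $j$. Given $z_{<t}$, draw $q\sim\mu_{R_t}$ independently of $\sigma$. By Lemma~\ref{lem:chan}, the term of user $t$ in the chain rule is at most
\[11\,\eps^2\,\Ex_{\mathbb H}\ip{Q_\sigma-Q^j_\sigma}{q}^2 .\]
With $f$ a uniformly random table, define
\[a_i(v,s)=\Ex_f[q(i,f)\mid f(v)=s]-\Ex_f[q(i,f)],\qquad c_i(v)=\frac1B\sum_sa_i(v,s)^2 .\]
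Then $\sum_sa_i(v,s)=0$. The function $f\mapsto a_i(v,f(v))$ is the projection of $q(i,\cdot)$ onto the centered functions of $f(v)$. These subspaces are orthogonal for different $v$, so Bessel's inequality gives $\sum_vc_i(v)\le1$. Moreover,
\[\ip{Q_\sigma-Q_\sigma^j}{q}=\frac1d\sum_{i>j}a_i(\sigma_{i-1},\sigma_i).\]
Under $\mathbb H$, the symbols $\sigma_{j+1},\dots,\sigma_d$ are i.i.d.\ uniform and independent of $(z_{<t},q,\sigma_1,\dots,\sigma_j)$. The cross terms in the square therefore vanish, and
\[\Ex_{\mathbb H}\ip{Q_\sigma-Q_\sigma^j}{q}^2=\frac1{d^2}\sum_{i>j}\Ex_{\mathbb H}\,c_i(\sigma_{i-1})\le\frac1{d^2}\Bigl(B^{-1/4}+\frac dB\Bigr)\le\frac2{d^4}.\]
Here the term $i=j+1$ is bounded using $\sum_vc_i(v)\le1$ and Lemma~\ref{lem:guess}, and each later term is at most $1/B$. Summing over the users gives
\[\KL(\mathbb H\|\mathbb T)\le dL\cdot\frac{22\eps^2}{d^4}\le\frac{\ln B}{4d}=\frac{2\ln d}{d}.\qedhere\]
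\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:sep}]
Lemma~\ref{lem:fullub} gives the bound on $\nfull(0.1)$. Under $\mathbb H$, the transcript is independent of $\sigma_d$, so the output is correct with probability at most $1/2+1/B$. By Lemma~\ref{lem:hybrid} and Pinsker's inequality, $\TV(\mathbb H,\mathbb T)\le\sqrt{\ln d/d}<0.22$ for $d\ge100$. So the success probability under $\mathbb T$ is less than $3/4$. It follows that $\nseq(0.1)>(d-1)L=\Omega(\eps^{-2}d^3\ln d)$.
\end{proof}

\section{Approximate Privacy}\label{app:approx}

A protocol is \emph{$(\eps,\eta)$-locally private} if $\Pr[z\in E\mid x]\le e^\eps\Pr[z\in E\mid x']+\eta$ for all sets $E$ of transcripts and all $x,x'\in X^n$ that differ in one record.

\begin{Lemma}\label{lem:approx}
Let $\alg$ be a fully interactive $(\eps,\eta)$-locally private protocol with $n$ users. For every $P$ there is a distribution $\lambda_P$ on $\{\pm1\}^X$ such that, for every $Q$,
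\[\TV(\alg_P,\alg_Q)^2\le64\,n\eps^2\,\Ex_{q\sim\lambda_P}\ip{Q-P}{q}^2+32\,n\eta .\]
\end{Lemma}

\begin{proof}
Densities are taken with respect to the law of the seed and counting measure on messages. For $S\subseteq[n]$, let $p_S$ be the transcript density when the users in $S$ draw from $Q$ and the others from $P$. Write $p=p_\emptyset$ and $h(S)=\int(\sqrt{p_S}-\sqrt p)^2$. Then $\TV(\alg_P,\alg_Q)^2\le h([n])$.

\paragraph{Reduction to one user.}
We use the inequality $h([n])\le4\sum_ih(\{i\})$ of \citet{Jayram09}, and recall its proof. Add silent users so that $n$ is a power of two. For disjoint $S$ and $S'$, the product form gives $p_Sp_{S'}=p\,p_{S\cup S'}$, and hence $\int(\sqrt{p_S}-\sqrt{p_{S'}})^2=h(S\cup S')$. Any vectors $v_0,\dots,v_m$ in a Hilbert space satisfy
\[\sum_{1\le a<b\le m}\|v_a-v_b\|^2\le m\sum_{a=1}^m\|v_a-v_0\|^2 .\]
Apply this to $v_0=\sqrt p$ and $v_a=\sqrt{p_{S_a}}$, for a random partition of $[n]$ into $m$ sets of size $s$. If $\bar h(s)$ is the average of $h$ over sets of size $s$, we obtain $\bar h(2s)\le\frac{2m}{m-1}\bar h(s)$. Iterating over $m=n,n/2,\dots,2$ proves the inequality, because $\prod_{k\ge1}(1-2^{-k})^{-1}<4$. Silent users have $h(\{i\})=0$, so we now discard them.

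\paragraph{The bound for one user.}
Fix $i$. Let $p^x$ be the transcript density when user $i$ holds $x$ and the others draw from $P$. Let $\bar p^x$ be its pointwise projection to $[e^{-\eps}p,e^\eps p]$. The privacy inequalities are preserved by averaging over records, so they hold between $p^x$ and $p$ in both directions. Hence $\int|p^x-\bar p^x|\le2\eta$.

Define the query $q_{i,z}(x)=(\bar p^x(z)/p(z)-1)/(2\eps)$, taking it to be zero when $p(z)=0$. Then
\[p_{\{i\}}-p=\sum_x(Q(x)-P(x))\,p^x=u+r,\qquad u(z)=2\eps\,p(z)\ip{Q-P}{q_{i,z}},\qquad\int|r|\le4\eta .\]
Where $|u|>|r|$, we have $(\sqrt{p_{\{i\}}}-\sqrt p)^2\le(u+r)^2/p\le4u^2/p$. Elsewhere this square is at most $|u+r|\le2|r|$. Thus
\[h(\{i\})\le16\,\eps^2\,\Ex_{z\sim\alg_P}\ip{Q-P}{q_{i,z}}^2+8\eta .\]
Sum over $i$, and define $\lambda_P$ from the queries $q_{i,z}$ as in Lemma~\ref{lem:cod}.
\end{proof}

\begin{cor}
Let $\alg$ be a fully interactive $(\eps,\eta)$-locally private protocol with $n$ users.
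\begin{enumerate}
\item[(i)] Theorem~\ref{theo:sim} holds for $\alg$ with accuracy $6(\beta+\sqrt{n\eta})$ in place of $\beta$, and with the same values of $N$. The simulating protocol is still $\eps$-locally private.
\item[(ii)] If $\alg$ is $0.1$-correct for a \fit{} instance $\inst$ and $n\eta\le0.01$, then $n\ge\Low(\inst)/(200\eps^2)$.
\end{enumerate}
\end{cor}
\begin{proof}
Lemmas~\ref{lem:bayes} and~\ref{lem:mw} hold for any choice of the designs $\lambda_P$. So \eqref{eq:final}, Lemma~\ref{lem:approx} and convexity give $\TV(\widehat\alg,\alg_Q)^2\le32\beta^2+32n\eta$ with probability at least $1-\delta$. This proves (i). In (ii), $\TV(\alg_P,\alg_Q)\ge0.8$ for every $Q\in\cQ$. By Lemma~\ref{lem:approx}, the vector $200\,n\eps^2\lambda_P$ is then feasible for \eqref{eq:low}.
\end{proof}

\end{document}
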